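# Trace reconstruction from about log log n bits per trace and related results

Claude

*Autonomous unpublished manuscript*

## Abstract

A *trace* of a binary string is what remains after each bit is deleted independently with probability $\delta$. Holenstein, Mitzenmacher, Panigrahy and Wieder showed that, for small constant $\delta$, a random string of length $n$ can be recovered from $\mathrm{poly}(n)$ traces in $\mathrm{poly}(n)$ time. We determine how much of each trace must be read for this conclusion to hold.

Let $k^*=\log_2(\log n/\log\log n)$. Our main result is that for all constants $0<\delta<1$ and $\varepsilon>0$, polynomially many traces and polynomial time suffice when only $\lceil k^*+1+\varepsilon\rceil$ bits of each trace are read, at positions chosen in advance. The best previous bound was $O(\log n)$ bits. We also prove that an algorithm reading at most $k^*-1-\varepsilon$ bits of each trace needs superpolynomially many traces, even if it is adaptive. For a fixed number $k$ of bits per trace, the number of traces required is $\exp(n^{\Theta(2^{-k})})$.

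## 1 Introduction

A uniformly random string $X$ of $n$ bits is sent repeatedly through a channel that deletes each bit independently with a fixed probability $\delta\in(0,1)$. Knowing $n$ and $\delta$, we must recover $X$ exactly from the resulting traces, with high probability. Holenstein, Mitzenmacher, Panigrahy and Wieder [8] did this with polynomially many traces and in polynomial time, for small $\delta$. Their algorithm searches each trace for long substrings of the part of $X$ already found. They asked whether such an inspection of individual traces is needed, or whether summary statistics would do, and they gave negative evidence for the frequencies of single bits.

We study this question for statistics of every order. A *$k$-probe algorithm* reads at most $k$ positions of each trace. Positions are counted from the left, and a position past the end returns a blank. The algorithm is *nonadaptive* if it chooses all positions before it reads anything. Put
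$$k^*=\log_2\frac{\log n}{\log\log n}.$$

Our main result (Corollary 2.6) extends the theorem of [8] to nonadaptive algorithms with $\lceil k^*+1+\varepsilon\rceil$ probes, for every $\delta<1$ and $\varepsilon>0$. The algorithm estimates a table of polynomially many correlations and then works from the table alone. The polynomial bound on the number of traces does not depend on $\delta$.

The number of probes is optimal up to an additive constant. With at most $k^*-1-\varepsilon$ probes, no algorithm succeeds from polynomially many traces (Corollary 3.4).

Both statements are cases of a tradeoff. For fixed $k$, the logarithm of the number of traces that a $k$-probe algorithm needs lies between
$$\Omega\big(n^{1/(2^{k+1}-1)}\big)\qquad\text{and}\qquad\tilde O\big(n^{1/(2^{k-1}+2)}\big).$$
Because so few bits are multiplied together, the algorithm also tolerates heavy noise. It stays polynomial if each surviving bit is flipped with probability $\frac12-n^{-1/\log\log n}$ (Corollary 2.7).

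### 1.1 Background and previous work

Batu, Kannan, Khanna and McGregor [1] reconstructed random strings when $\delta=O(1/\log n)$. After [8], most work on constant $\delta$ aimed to use fewer traces. Peres and Zhai [13] obtained $\exp(O(\log^{1/2}n))$ traces for $\delta<1/2$. Holden, Pemantle, Peres and Zhai [7] obtained $\exp(O(\log^{1/3}n))$ for all $\delta<1$, and Rubinstein [14] obtained $\exp(\tilde O(\log^{1/5}n))$. These algorithms align whole traces with the known part of $X$. We improve the theorem of [8] in a different direction and do not lower these trace counts. Indeed, a $k$-probe algorithm needs $\Omega(n/k)$ traces just to see $\Omega(n)$ bits.

The closest earlier result is due to Chen, De, Lee and Servedio [4, Theorem 25], building on [5]. They reconstruct a random string from statistics of $O(\log n)$ consecutive trace bits, estimated to inverse polynomial accuracy. In our terms, this uses polynomially many traces and $O(\log n)$ probes. We reduce the number of probes exponentially.

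For arbitrary strings, De, O'Donnell and Servedio [6] and Nazarov and Peres [10] showed that single-bit statistics require $\exp(\Theta(n^{1/3}))$ traces. Chase [3] reached $\exp(\tilde O(n^{1/5}))$ with statistics of many bits. Burudgunte, Valiant and Wang [2] obtained a quasipolynomial bound from correlations of polylogarithmically many bits that need not be consecutive. Two OpenAI preprints [11, 12] lower this to $\exp((\log n)^{3+o(1)})$ traces. The second gives a quasipolynomial time algorithm that uses correlations of $O(\log^2n)$ bits.

We borrow several ideas. Recovering bits in order, with *anchors* taken from the known prefix, follows [8, 9]. An induction in which consecutive length scales are related by squaring comes from [2]. In [2, 11, 12] each step multiplies the order of the statistic by three or four. Our new point is that for a random string each step needs only *one additional bit*. The last step of our algorithm is a version of the complex analytic argument of [6, 10, 13]. The lower bound is a counting argument, and its main ingredient is a way to split any set of $k$ positions into well separated clusters.

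## 2 A polynomial trace algorithm with few probes

Bits are written as $\pm1$, and strings and traces are extended by zeros. Put $p=1-\delta$. Logarithms are natural unless marked. The letters $c$ and $C$ denote positive constants that depend only on $\delta$ and may change between occurrences. We assume that $n$ is large. For the running time bounds only, we take $\delta$ to be rational.

### 2.1 Intuition

The source of the $h$th bit of a trace is uncertain by about $\sqrt h$ places. One probe therefore sees $X$ blurred at scale $\sqrt n$.

Suppose that we aim a first probe at a position $\tau$ in the known part of the string, and multiply the result by the known bit $X_\tau$. If the probe hits $\tau$, the product is $1$. If it misses by $q\ne0$, the product is the random sign $X_\tau X_{\tau+q}$. Averaging over slightly more than $\sqrt n$ choices of $\tau$ makes the misses nearly cancel, and a linear filter removes what is left of them.

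In expectation, the first probe has then landed exactly where it was aimed. A second probe, measured from the first, needs to travel only about $\sqrt n$ places, so its blur is about $n^{1/4}$. We repeat the process. After about $k^*$ probes the distance left is less than $\log^3n$. At that distance, single-bit statistics find the next bit at polynomial cost.

### 2.2 Aiming a single probe

Let
$$\kappa_h(d)=\binom{d-1}{h-1}p^h\delta^{d-h}\qquad(d\ge h\ge1),$$
and let $\kappa_h(d)=0$ for $d<h$. This is the probability that the $h$th retained bit comes from position $d$.

For a vector $\mathbf a=(a_1,\dots,a_k)$ of positive *gaps*, put $j_r=a_1+\dots+a_r$. If $Y$ is a trace of $x$, then, with $t_0=0$,
$$\mathrm{Cor}_x(\mathbf a):=\mathbb E[Y_{j_1}\cdots Y_{j_k}]=\sum_{t_1,\dots,t_k}\ \prod_{r=1}^k\kappa_{a_r}(t_r-t_{r-1})\,x_{t_r}. \tag{1}$$

Comparing consecutive values shows that $\kappa_h$ is largest at $\mu_h=\lfloor(h-1)/p\rfloor+1\ge h$. Define
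$$\phi_h(q)=\kappa_h(\mu_h+q),\qquad g_h=\mu_h-\lfloor h/2\rfloor\ge h/2.$$
By choosing the gap at random, we can move the distribution $\phi_h$ without changing its shape.

**Lemma 2.1.** *If $h\ge6$ and $v$ is an integer with $|v-g_h|\le h/3$, then the function $d\mapsto\phi_h(d-v)$ on $\mathbb Z$ is a convex combination of $\kappa_1,\dots,\kappa_h$.*

*Proof.* Let $w=\mu_h-v$, so that $0\le w<h$. We claim that
$$\phi_h(d-v)=\kappa_h(d+w)=\sum_{j=0}^w\binom wjp^j\delta^{w-j}\,\kappa_{h-j}(d).$$
For $d\ge1$, condition on the number $j$ of bits retained among the first $w$. For $d\le0$, both sides vanish. □

We need a few estimates on $\phi_h$. For complex $\zeta$ in a fixed neighborhood of $0$,
$$\Phi_h(\zeta):=\sum_q\phi_h(q)e^{\zeta q}=e^{-\zeta\mu_h}\Big(\frac{pe^\zeta}{1-\delta e^\zeta}\Big)^h=\exp\big(O(1+h|\zeta|^2)\big). \tag{2}$$
This holds because the logarithm of the fraction is $\zeta/p+O(|\zeta|^2)$, while $\mu_h=h/p+O(1)$. For large $h$, it follows that
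$$\sum_q\phi_h(q)e^{2|q|/\sqrt h}\le C,\qquad \phi_h(0)=\max_q\phi_h(q)\ge c/\sqrt h. \tag{3}$$
For the first inequality, take $\zeta=\pm2/\sqrt h$. It puts half the mass on $O(\sqrt h)$ points, which gives the second.

The next lemma describes the role of the last probe.

**Lemma 2.2.** *There is a constant $C_1$ with the following property. Let $h$ be large, and suppose that $C_1h^{1/3}\log h\le\lambda\le\sqrt h/2$. Let $x\in\{\pm1\}^N$ and $1\le i\le N$. Given $x_1,\dots,x_{i-1}$, and estimates within $e^{-\lambda/2}$ of*
$$V(u)=\sum_t\phi_h(t-u)x_t\qquad(|u-i|\le h/6),$$
*one can find $x_i$ in time polynomial in $N$ and $h$.*

*Proof.* By linear programming, find $y\in[-1,1]^N$ that has the known prefix and whose corresponding sums are within $e^{-\lambda/2}$ of the estimates. The string $x$ shows that such a $y$ exists. Put $\Delta_t=y_{i+t}-x_{i+t}$. We show that $|\Delta_0|<1$, so that $x_i$ is the sign of $y_i$.

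Let $s=\sqrt h$ and $D(v)=\sum_t\phi_h(t-v)\Delta_t$. We have three bounds:

- $|D(v)|\le2$ for all $v$.
- $|D(v)|\le2e^{-\lambda/2}$ for $|v|\le h/6$.
- $|D(v)|\le Ce^{-2|v|/s}$ for $v<0$, by (3) and because $\Delta_t=0$ for $t<0$.

Take $z=e^{-\zeta}$ with $\zeta=1/s+\mathrm i\theta$ and $|\theta|\le h^{-1/3}$. Let $F(z)=\sum_{t\ge0}\Delta_tz^t$. Splitting the following sum at $v=-s\lambda/4$ and $v=h/6$ gives
$$|F(z)\Phi_h(\zeta)|=\Big|\sum_vD(v)z^v\Big|\le Cse^{-\lambda/4}.$$
By (2), $|\Phi_h(\zeta)|\ge\exp(-Ch^{1/3})$. So if $C_1$ is large, then $|F(z)|\le e^{-\lambda/8}$ on this arc.

On the rest of the circle $|z|=e^{-1/s}$ we have $|F(z)|\le4s$. Jensen's inequality for analytic functions now yields
$$\log|\Delta_0|=\log|F(0)|\le-\frac{\lambda}{8\pi h^{1/3}}+\log(4s)<0.\qquad\square$$

### 2.3 Anchors of one bit

The following lemma is the only place where we use the randomness of $X$. In it, $\psi(q)$ is the total signed weight of missing by $q$, when a probe is aimed at a random position $\tau$ and its result is multiplied by $x_\tau$. We write $\mathbf 1_0$ for the unit mass at $0$. The proof is in Appendix A.

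**Lemma 2.3.** *There are constants $A,C_2\ge1$ with the following property. Let $h$ be large, let $\lambda\ge1$, and suppose that $W=\lceil A\lambda\sqrt h\,\rceil\le h$. Let $x$ consist of independent uniform signs on $(u_0-2W,u_0+W]$ and be bounded by $1$ elsewhere. Put*
$$\psi(q)=\phi_h(q)\cdot\frac1W\sum_{u_0-W<\tau\le u_0}x_\tau x_{\tau+q}.$$
*With probability at least $1-Ch^2e^{-4\lambda}$, one can compute from these signs, in time polynomial in $h$, a real sequence $b$ supported on $[-W,W]$ such that*
$$\|b\|_1\le C_2h,\qquad\|b*\psi-\mathbf 1_0\|_1\le C_2he^{-\lambda}.$$

We now fix the parameters. Let $1\le k\le2\log\log n$, and put
$$m=n^{1/(2^{k-1}+2)},\qquad\lambda=10\log n+C_0\,m\log^3(2m), \tag{4}$$
where $C_0$ is a sufficiently large constant. Define the scales
$$h_1=6n,\qquad W_\ell=\lceil A\lambda\sqrt{h_\ell}\,\rceil,\qquad h_{\ell+1}=12W_\ell .$$
Since $\lambda=\tilde O(n^{1/3})$, induction on $\ell$ gives
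$$(12A\lambda)^2\le h_\ell\le\min\Big\{6n,\ (13A\lambda)^2(n/\lambda^2)^{2^{1-\ell}}\Big\}. \tag{5}$$
In particular, $W_\ell\le h_\ell/6$.

To give the first bits of $X$ something to anchor to, the algorithm generates $P=g_{h_1}+\dots+g_{h_k}=O(n)$ uniform bits of its own. Let $x$ be these bits followed by $X$. A trace of $x$ is a simulated trace of the new bits followed by a trace of $X$. Reading $k$ given positions of it requires reading at most $k$ positions of the trace of $X$, and these are known in advance.

Suppose that $X_1,\dots,X_{j-1}$ are known and we seek $X_j$. The $\ell$th probe will be aimed near
$$u_\ell=j+g_{h_1}+\dots+g_{h_\ell},$$
so that $x_{u_k}=X_j$. For $\ell<k$, the interval $(u_\ell-2W_\ell,u_\ell+W_\ell]$ lies in $[1,u_k)$, because $g_{h_\ell}\ge3W_\ell$ and $g_{h_{\ell+1}}\ge6W_\ell$. Its bits are therefore uniform and already known. Call $j$ *good* if, for every $\ell<k$, the conclusion of Lemma 2.3 holds with $h=h_\ell$ and $u_0=u_\ell$.

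For a function $f$ on $\mathbb Z$, define
$$(S_af)(t')=\sum_tf(t)\,x_t\,\kappa_a(t'-t).$$
This operator records the effect of reading a bit and then moving $a$ places in the trace. It does not increase the $\ell_1$ norm. The *profiles of order $\ell$* are the functions
$$f_{\mathbf a}=S_{a_\ell}\cdots S_{a_2}\kappa_{a_1},\qquad1\le a_r\le h_r.$$
By (1), a profile of order $k$ satisfies
$$\sum_tf_{\mathbf a}(t)x_t=\mathrm{Cor}_x(\mathbf a). \tag{6}$$
The profiles depend on unknown bits, but the coefficients in the next lemma do not.

**Lemma 2.4.** *Let $j$ be good, let $1\le\ell\le k$, and put $B_\ell=\prod_{r<\ell}C_2h_r$. For each integer $u$ with $|u-u_\ell|\le h_\ell/6$, one can compute from the known bits a vector $\beta$, indexed by the profiles of order $\ell$, such that*
$$\|\beta\|_1\le B_\ell,\qquad\Big\|\sum_{\mathbf a}\beta_{\mathbf a}f_{\mathbf a}-\phi_{h_\ell}(\cdot-u)\Big\|_1\le\ell B_\ell e^{-\lambda}.$$

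*Proof.* For $\ell=1$ we have $|u-g_{h_1}|\le n+h_1/6=h_1/3$, and Lemma 2.1 gives an exact representation.

Assume the claim for some $\ell<k$. Write $\phi=\phi_{h_\ell}$, $\phi'=\phi_{h_{\ell+1}}$ and $W=W_\ell$, and let $\psi$ and $b$ be as in Lemma 2.3. Define
$$(M_vf)(t')=\sum_tf(t)\,x_t\,\phi'(t'-t-v).$$
By Lemma 2.1, $M_v$ is a convex combination of $S_1,\dots,S_{h_{\ell+1}}$ whenever $|v-g_{h_{\ell+1}}|\le h_{\ell+1}/3$.

Given $u$ with $|u-u_{\ell+1}|\le h_{\ell+1}/6$, consider
$$R=\sum_{|w|\le W}\frac{b(w)}W\sum_{u_\ell-W<\tau\le u_\ell}x_\tau\,M_{u+w-\tau}\big[\phi(\cdot-\tau)\big]. \tag{7}$$
Substituting $t=\tau+q$ in the definition of $M_{u+w-\tau}$, we obtain
$$R(t')=\sum_{w,q}b(w)\psi(q)\,\phi'(t'-u-w-q)=(b*\psi*\phi')(t'-u).$$
Hence $\|R-\phi'(\cdot-u)\|_1\le C_2h_\ell e^{-\lambda}$.

Every subscript $v=u+w-\tau$ in (7) satisfies
$$|v-g_{h_{\ell+1}}|\le h_{\ell+1}/6+2W=h_{\ell+1}/3 .$$
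Every $\tau$ satisfies $|\tau-u_\ell|\le h_\ell/6$. We may therefore replace each $\phi(\cdot-\tau)$ by its approximation from the induction hypothesis, and expand each $M_v$.

The result is a combination of profiles of order $\ell+1$ with coefficient norm at most $\|b\|_1B_\ell\le B_{\ell+1}$. The replacement changes $R$ by at most $\|b\|_1\ell B_\ell e^{-\lambda}$ in $\ell_1$ norm. The total error is thus at most $(\ell+1)B_{\ell+1}e^{-\lambda}$. The only bits used to compute the coefficients are known ones. □

### 2.4 Polynomial traces, random $X$

**Theorem 2.5.** *Fix $0<\delta<1$. Let $1\le k\le2\log\log n$, and let $\lambda$ be as in (4). There is a nonadaptive $k$-probe algorithm that recovers a uniformly random $X\in\{\pm1\}^n$ from at most $e^{3\lambda}$ traces in time $e^{O(\lambda)}$. Its failure probability, over $X$, the traces and its own coins, is at most $e^{-\lambda}$.*

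*Proof.* We have $\lambda\ge10\log n$ and $k\log\lambda=o(\lambda)$. So (5) gives
$$k\prod_{\ell=1}^kC_2h_\ell\le k\,(C\lambda)^{2k}n^2\le e^{\lambda/4}. \tag{8}$$

For each $\mathbf a$ with $1\le a_\ell\le h_\ell$, estimate $\mathrm{Cor}_x(\mathbf a)$ from $\lceil8\lambda e^{2\lambda}\rceil$ traces. This is the only use of the traces, and by (8) it takes at most $e^{3\lambda}$ of them. By Hoeffding's inequality, all the estimates are within $e^{-\lambda}$, except with probability at most $e^{-2\lambda}$. By Lemma 2.3, every $j\le n$ is good, except with probability at most $Ckn^3e^{-4\lambda}\le e^{-2\lambda}$. Assume that both events occur.

We recover the bits in order. To find $X_j$, apply the coefficients of Lemma 2.4, with $\ell=k$, to the table of estimates. By (6) and (8), this gives every sum $\sum_t\phi_{h_k}(t-u)x_t$ with $|u-u_k|\le h_k/6$, up to an error of
$$(k+1)B_ke^{-\lambda}\le e^{-\lambda/2}.$$

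It remains to check the hypotheses of Lemma 2.2. The inequality $\lambda\le\sqrt{h_k}/2$ follows from (5). Since $\lambda\ge m$ and $(n/m^2)^{2^{1-k}}=m$, we also have $h_k\le(13A\lambda)^2m$. Thus
$$\frac{h_k^{1/3}\log h_k}{\lambda}\le C\Big(\frac{m\log^3\lambda}{\lambda}\Big)^{1/3}.$$
Because $\lambda\ge C_0m\log^3(2m)$, the right side tends to $0$ as $C_0\to\infty$, uniformly in $m\ge1$. Choose $C_0$ so that it is at most $1/C_1$. Lemma 2.2 then returns $X_j$.

The computation involves polynomially many linear programs of polynomial size, and polynomially many operations on vectors of length at most $e^{\lambda/4}$. It takes time $e^{O(\lambda)}$. □

**Corollary 2.6.** *Fix $0<\delta<1$ and $\varepsilon>0$. There is a nonadaptive polynomial time algorithm that reads $\lceil k^*+1+\varepsilon\rceil$ positions in each of at most $n^{31}$ traces, and recovers a uniformly random $X$ with probability at least $1-n^{-10}$.*

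*Proof.* Here $2^{k-1}\ge2^\varepsilon\log n/\log\log n$. Hence $m\le(\log n)^{2^{-\varepsilon}}$ and $\lambda=(10+o(1))\log n$. □

We have not tried to optimize the exponent $31$.

**Corollary 2.7.** *Suppose that each surviving bit is also flipped independently with a known probability $(1-\rho)/2$, where $\rho\ge n^{-O(1/\log\log n)}$. Then polynomially many traces and polynomial time still suffice, with the same number of probes.*

*Proof.* Apply the same noise to the simulated part of each trace. Every correlation in the table is then multiplied by $\rho^k$. Taking $\rho^{-2k}=n^{O(1)}$ times as many traces restores the accuracy. □

## 3 Lower bounds for summary statistics of order $k$

### 3.1 Why the scales must square

Each gap used in Section 2 is roughly the product of all the smaller ones. The following informal count suggests why this is necessary.

Cut a set of probes into clusters at the gaps longer than $H$. Each cluster is blurred at scale $\sqrt H$, so one cluster shape yields about $n/\sqrt H$ numbers that depend on $X$. A gap of size at most $G$ inside a cluster has about $\sqrt G$ distinguishable values. If $H$ is much larger than the product of the gaps inside the clusters, all the shapes together yield far fewer than $n$ numbers.

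We turn this count into a proof. The algorithm may be randomized, and it may choose each probe after seeing the results of all earlier probes, in any of the traces.

**Theorem 3.1.** *Fix $0<\delta<1$. Let $M=n^{1/(2^{k+1}-1)}$, and suppose that $M\ge Ck^2\log n$ for a sufficiently large constant $C$. A $k$-probe algorithm that uses at most $\exp(cM/k)$ traces recovers a uniformly random $X\in\{\pm1\}^n$ with probability $o(1)$.*

### 3.2 Counting the statistics

In this section $x\in\{\pm1\}^n$ has no added prefix. Let $1\le\ell\le k$. For gaps $\mathbf a=(a_1,\dots,a_\ell)$ and signs $\boldsymbol\sigma\in\{\pm1\}^\ell$, define the *pattern probability*
$$\pi_x(\mathbf a,\boldsymbol\sigma)=\Pr[Y_{j_1}=\sigma_1,\dots,Y_{j_\ell}=\sigma_\ell]=\sum_{\mathbf t\in[1,n]^\ell}\ \prod_{q=1}^\ell\kappa_{a_q}(t_q-t_{q-1})\,\mathbf 1[x_{t_q}=\sigma_q]. \tag{9}$$
No ordering of the $t_q$ needs to be imposed, since $\kappa_a(d)=0$ for $d\le0$. The probability is zero if some gap exceeds $n$.

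We use a new precision parameter $\lambda\ge10k\log n$, to be chosen below. The characteristic function of $\kappa_a$ is $\gamma(\theta)^a$, where
$$\gamma(\theta)=\frac{pe^{\mathrm i\theta}}{1-\delta e^{\mathrm i\theta}}.$$
Since $\delta>0$, there is $c_1>0$ with $|\gamma(\theta)|\le e^{-c_1\theta^2}$ on $[-\pi,\pi]$. Put $\omega(H)=\min\{\pi,\sqrt{\lambda/(c_1H)}\}$. By Fourier inversion,
$$\Big|\kappa_a(d)-\frac1{2\pi}\int_{-\omega(H)}^{\omega(H)}\gamma(\theta)^ae^{-\mathrm i\theta d}\,d\theta\Big|\le e^{-\lambda}\qquad(a\ge H,\ d\in\mathbb Z). \tag{10}$$

The next lemma bounds the number of distinguishable values of a gap. It is proved in Appendix B.

**Lemma 3.2.** *Let $\lambda\le H\le n$ and $\omega\ge0$. There is a space $\mathcal V(H,\omega)$ of complex functions on $\{1,\dots,n\}$, of dimension at most $C(\sqrt{H\lambda}+H\omega)$, with the following properties.*

1. *For $a\le H$ and $|\theta|\le\omega$, the function $\kappa_a(d)e^{\mathrm i\theta d}$ is within $2e^{-\lambda}$ of $\mathcal V(H,\omega)$ in the maximum norm.*
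2. *If $H=n$, the same is true of $e^{\mathrm i\theta d}$ for $|\theta|\le\omega$.*

We now show that $n/2$ bits describe all the pattern probabilities of a string to high accuracy.

**Lemma 3.3.** *There is a constant $C_3\ge1$ with the following property. Let $K=C_3k$ and $\lambda=M/K$, and suppose that $\lambda\ge10k\log n$. Then $\{\pm1\}^n$ can be divided into at most $2^{n/2}$ classes such that any two strings $x,x'$ in one class satisfy*
$$|\pi_x(\mathbf a,\boldsymbol\sigma)-\pi_{x'}(\mathbf a,\boldsymbol\sigma)|\le e^{-\lambda/2}$$
*for all patterns with at most $k$ positions.*

*Proof.* Define the thresholds
$$H_r=M^{2^{r+1}-1}/K\qquad(1\le r\le k).$$
Then $\lambda\le H_1\le\dots\le H_k\le n$ and $\sqrt{H_r\lambda}=M^{2^r}/K$. Put
$$\mathcal U_r=\mathcal V(n,2\omega(H_r)),\qquad\mathcal V_r=\mathcal V(H_r,\omega(H_r)).$$
By Lemma 3.2,
$$\dim\mathcal U_r\le Cn\sqrt{\lambda/H_r}=CnM^{1-2^r},\qquad\dim\mathcal V_r\le CM^{2^r}/K. \tag{11}$$
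Fix an orthonormal basis of each of these spaces.

*The description of a string.* For signs $\boldsymbol\sigma=(\sigma_0,\dots,\sigma_s)$, define the multilinear form
$$\Psi_{x,\boldsymbol\sigma}(\alpha_0,\dots,\alpha_s)=\sum_{\mathbf d\in[1,n]^{s+1}}\ \prod_{q=0}^s\alpha_q(d_q)\,\mathbf 1[x_{d_0+\dots+d_q}=\sigma_q].$$
We record its value for every choice of the following data:

- an index $r\le k$, and a possibly empty sequence $i_1,\dots,i_s$ of distinct indices less than $r$;
- the signs $\boldsymbol\sigma$;
- a basis vector $\alpha_0$ of $\mathcal U_r$, and a basis vector $\alpha_q$ of $\mathcal V_{i_q}$ for each $1\le q\le s$.

Real and imaginary parts are rounded to multiples of $e^{-\lambda}$. Each value has modulus at most $n^k$, so it takes $O(\lambda)$ bits.

For a given $r$, there are at most $(4k)^r$ choices of indices and signs. By (11), the number of bits recorded for this $r$ is at most
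$$(Ck)^r\cdot\frac MK\cdot nM^{1-2^r}\prod_{i=1}^{r-1}\frac{M^{2^i}}K=n\Big(\frac{Ck}K\Big)^r .$$
The constant here does not depend on $C_3$. Choose $C_3$ so that $Ck/K\le1/3$. The total over all $r$ is then at most $n/2$. We put two strings in the same class when their records agree.

Let $x$ and $x'$ be in one class. Suppose that $\alpha_0,\dots,\alpha_s$ are bounded by $1$ and are within $2e^{-\lambda}$ of $\mathcal U_r,\mathcal V_{i_1},\dots,\mathcal V_{i_s}$ respectively. Each approximating function is bounded by $2$, so its coefficients in the orthonormal basis have $\ell_1$ norm at most $2n$. By multilinearity,
$$|\Psi_{x,\boldsymbol\sigma}(\alpha_0,\dots,\alpha_s)-\Psi_{x',\boldsymbol\sigma}(\alpha_0,\dots,\alpha_s)|\le(4k+2)(2n)^ke^{-\lambda}\le n^{3k}e^{-\lambda}. \tag{12}$$

*Splitting a pattern.* Fix a pattern with $\ell\le k$ positions and all gaps at most $n$. Sort its inner gaps $a_2,\dots,a_\ell$. Let $r$ be the least index for which the $r$th smallest inner gap exceeds $H_r$, and let $r=\ell$ if there is no such index. Call the $r-1$ smallest inner gaps *short* and the other inner gaps *long*. The short gap of rank $i$ is at most $H_i$, and every long gap exceeds $H_r$. The long gaps cut the pattern into clusters.

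In (9), replace the kernel of each long gap by the integral in (10), with $H=H_r$. All factors have modulus at most $1$, so this changes the sum by at most $kn^ke^{-\lambda}$. The new expression is an integral over frequencies in $[-\omega(H_r),\omega(H_r)]$, one for each long gap. The measure does not depend on $x$ and has total variation at most $1$. For fixed frequencies, the sum over $\mathbf t$ is a product of one factor for each cluster.

Consider a cluster with first source position $t$ and last source position $t'=t+d_1+\dots+d_s$. Let $\theta$ and $\theta'$ be the frequencies of the long gaps before and after it, with $\theta'=0$ for the last cluster. These gaps contribute $e^{-\mathrm i\theta t}e^{\mathrm i\theta't'}$. The factor of the cluster is therefore a value of $\Psi$, with
$$\alpha_0(t)=e^{\mathrm i(\theta'-\theta)t},\qquad\alpha_q(d)=\kappa_a(d)e^{\mathrm i\theta'd},$$
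where $a$ is the $q$th gap inside the cluster. For the first cluster, $\alpha_0(t)=\kappa_{a_1}(t)e^{\mathrm i\theta't}$ instead.

By Lemma 3.2, $\alpha_0$ is within $2e^{-\lambda}$ of $\mathcal U_r$. If $a$ has rank $i<r$, then $\alpha_q$ is within $2e^{-\lambda}$ of $\mathcal V_i$, since $\omega(H_r)\le\omega(H_i)$. So (12) applies to every cluster.

A cluster with $s+1$ positions has a factor of modulus at most $n^{s+1}$. Changing one factor at a time from $x$ to $x'$ gives
$$|\pi_x(\mathbf a,\boldsymbol\sigma)-\pi_{x'}(\mathbf a,\boldsymbol\sigma)|\le(kn^{4k}+2kn^k)e^{-\lambda}\le n^{5k}e^{-\lambda}\le e^{-\lambda/2}.\qquad\square$$

*Proof of Theorem 3.1.* The hypothesis on $M$ allows us to apply Lemma 3.3. Let $x$ and $x'$ be in one class.

A deterministic strategy for reading $k$ positions of one trace is a decision tree with at most $3^k$ leaves. The indicator of a blank is $1-\mathbf 1[Y_j=1]-\mathbf 1[Y_j=-1]$. So the probability of a leaf is a signed sum of at most $3^k$ terms, each a pattern probability or the constant $1$. The distributions of the leaf under $x$ and $x'$ thus have total variation distance at most $9^ke^{-\lambda/2}$.

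Now consider an algorithm with $T$ traces, and replace the traces of $x$ by traces of $x'$ one at a time. Once the coins and the other traces are fixed, the algorithm accesses the remaining trace through such a tree. Its output distributions under $x$ and $x'$ therefore have distance at most $T9^ke^{-\lambda/2}$.

Choose a representative of each class. The probability of success on $x$ exceeds the probability of outputting $x$ on its representative by at most $T9^ke^{-\lambda/2}$. The latter probabilities sum to at most $1$ over each class. Averaging over $x$ bounds the probability of success by
$$2^{-n/2}+T9^ke^{-\lambda/2}.$$
This is $o(1)$ when $T\le e^{\lambda/4}=\exp(M/(4C_3k))$. □

**Corollary 3.4.** *Fix $0<\delta<1$ and $\varepsilon>0$. If $k\le k^*-1-\varepsilon$, then a $k$-probe algorithm with polynomially many traces recovers a uniformly random $X$ with probability $o(1)$.*

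*Proof.* Here $M\ge(\log n)^{2^\varepsilon}$ and $k=O(\log\log n)$. So Theorem 3.1 applies, and $M/(k\log n)\to\infty$. □

## 4 Conclusion

For every constant deletion probability, the number of bits per trace needed to reconstruct a random string from polynomially many traces is $\log_2(\log n/\log\log n)+O(1)$. Requiring polynomial time and nonadaptive probes costs at most a constant number of extra bits.

For fixed $k$, our two exponents agree at $k=1$, where both equal $1/3$. They differ for larger $k$, and we do not know the right value even for $k=2$, where it lies between $1/7$ and $1/4$. It would also be interesting to find the least polynomial number of traces that suffices with $O(\log\log n)$ probes, and to handle insertions.

## A Proof of Lemma 2.3

We use the Hanson–Wright inequality [15] in the following form. If $x$ is a vector of independent uniform signs and $Q$ is a real matrix with zero diagonal, then for $\eta>0$,
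$$\Pr\big[|x^{\mathsf T}Qx|>\eta\big]\le2\exp\Big(-c\min\Big\{\frac{\eta^2}{\|Q\|_F^2},\frac\eta{\|Q\|_{\mathrm{op}}}\Big\}\Big).$$

Write $\phi=\phi_h$ and $s=\sqrt h$. Let $\psi^\circ$ be the restriction of $\psi$ to $[-W,W]$. It depends only on the given signs, and $\psi^\circ(0)=\phi(0)$. Define the Laurent polynomial $\xi$ by
$$\sum_q\psi^\circ(q)z^q=\phi(0)\big(1+\xi(z)\big).$$

Fix $z$ with $|z|=e^{\pm1/s}$. Then $\xi(z)$ is a quadratic form in the signs. Its matrix has the entry $\phi(q)z^q/(W\phi(0))$ in position $(\tau,\tau+q)$, for $u_0-W<\tau\le u_0$ and $0<|q|\le W$. By (3), the absolute row and column sums are at most $Cs/W$, and hence so is the operator norm. Since $\phi(q)\le\phi(0)$, the squared Frobenius norm is at most
$$\frac1W\sum_q\frac{\phi(q)}{\phi(0)}e^{2|q|/s}\le\frac{Cs}W .$$
Applying the inequality to the real and imaginary parts, and taking $A$ large, we get
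$$\Pr\big[|\xi(z)|>1/4\big]\le4e^{-cW/s}\le4e^{-4\lambda}.$$

On each of the two circles, the derivative of $\xi$ with respect to the angle has modulus at most $CWs\le Ch^2$. Take a union bound over $O(h^2)$ equally spaced points. With the probability stated in the lemma, $|\xi|\le1/2$ on both circles. Assume that this holds. By the maximum principle, the same bound holds on the annulus between them.

The function $1/(\phi(0)(1+\xi))$ is therefore analytic on the annulus and bounded by $Cs$. Its Laurent coefficients $b^\circ(w)$ are real, and by Cauchy's estimate they satisfy
$$b^\circ*\psi^\circ=\mathbf 1_0,\qquad|b^\circ(w)|\le Cse^{-|w|/s}.$$
Let $b$ be the restriction of $b^\circ$ to $[-W,W]$. Since $\|\psi^\circ\|_1\le1$ and $W\ge\lambda s$,
$$\|b\|_1\le Ch,\qquad\|b*\psi^\circ-\mathbf 1_0\|_1\le Che^{-\lambda}.$$
These conditions involve only the given signs, and a sequence that satisfies them can be found by linear programming.

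Finally, (3) gives $\|\psi-\psi^\circ\|_1\le Ce^{-2\lambda}$, whatever the other entries of $x$ are. So the second bound also holds with $\psi$ in place of $\psi^\circ$, after increasing the constant. □

## B Proof of Lemma 3.2

If $a\le pd/2$, a Chernoff bound gives
$$\kappa_a(d)\le\Pr[\mathrm{Bin}(d,p)\le a]\le e^{-pd/8}. \tag{13}$$

Put $d_0=8\lambda/p$. Consider the blocks $[D,2D)$, where $D$ ranges over the numbers $d_0,2d_0,4d_0,\dots$ that are less than $8H/p$. For each block, let
$$\omega_D=\omega+\omega(pD/2),\qquad N_D=\lceil e^2D\omega_D+\lambda\rceil .$$
Since $\lambda\le D$, we have $N_D\le C(\sqrt{D\lambda}+D\omega)$.

Let $\mathcal V(H,\omega)$ consist of the functions on $\{1,\dots,n\}$ that are arbitrary for $d<d_0$, agree with a polynomial of degree less than $N_D$ on each block, and vanish elsewhere. Summing two geometric series shows that its dimension is at most $C(\sqrt{H\lambda}+H\omega)$.

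If $|\theta|\le\omega_D$, Taylor's theorem approximates $e^{\mathrm i\theta d}$ on $[D,2D)$ by a polynomial of degree less than $N_D$, with error at most
$$\frac{(D\omega_D)^{N_D}}{N_D!}\le\Big(\frac{eD\omega_D}{N_D}\Big)^{N_D}\le e^{-\lambda}. \tag{14}$$
When $H=n$ the blocks cover $[d_0,n]$, so this proves the second property.

For the first property, let $a\le H$ and $|\theta|\le\omega$. For $d\ge8H/p$, (13) gives $\kappa_a(d)\le e^{-\lambda}$, so zero is a good enough approximation. The same is true on any block with $a\le pD/2$.

On every other block, (10) shows that $\kappa_a(d)e^{\mathrm i\theta d}$ is within $e^{-\lambda}$ of an integral of exponentials. Their frequencies are at most $\omega_D$ in absolute value, and the measure has total variation at most $1$. Applying (14) inside the integral gives a polynomial of degree less than $N_D$, with total error at most $2e^{-\lambda}$. □
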